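# Bounded deterioration and the r-order of the symmetric rank-one method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical convergence theorems for the symmetric rank-one (SR1) method assume that its steps are uniformly linearly independent or that its matrices stay bounded. We remove both assumptions. With the customary skipping rule, SR1 has bounded deterioration along arbitrary steps, provided the error is measured by a weighted sum of its singular values.

Near a minimizer with positive definite, Lipschitz continuous Hessian, the full-step method is therefore locally q-linearly convergent. For a small skipping threshold it is q-superlinear, unless the matrices freeze at a resonant value. That exception has probability zero under a Gaussian analytic perturbation of the objective.

If only finitely many updates are skipped, the local iteration is q-superlinear with r-order at least $\rho_n$, the positive root of $\rho^n(\rho-1)=1$. Under the same condition, so is every run of the standard trust-region method that converges to such a minimizer. For a small threshold and every $C^3$ objective with nonzero third derivative at the minimizer, the full-step order is exactly $\rho_n$ on an open set of starting data.

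**Keywords:** unconstrained minimization, SR1 update, bounded deterioration, superlinear convergence, R-order, trust-region methods

## 1 Convergence of symmetric rank-one methods

To minimize a differentiable function $f:\mathbb R^n\to\mathbb R$, we consider iterations that maintain a symmetric approximation $B_i$ of the Hessian. For a point $x_i$ and a step $s_i\neq0$ we write
$$g_i=\nabla f(x_i),\qquad y_i=\nabla f(x_i+s_i)-g_i,\qquad r_i=y_i-B_is_i .$$
Norms are Euclidean or spectral unless stated otherwise.

**Definition 1 (SR1 update with skipping)** *Fix $c\in(0,1)$, and let $U$ be the set of indices with*
$$|r_i^Ts_i|\ge c\,\|r_i\|\,\|s_i\|. \tag{1}$$
*If $i\in U$ and $r_i\ne0$, set*
$$B_{i+1}=B_i+\frac{r_ir_i^T}{r_i^Ts_i}.$$
*Otherwise set $B_{i+1}=B_i$. The updates with $i\notin U$ are called skipped.*

This is the textbook rule, and $c=10^{-8}$ is a typical value [NW06, Section 6.2].

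**Algorithm 2 (Full-step SR1 method)** *Given $x_0$ and a symmetric $B_0$, for $i=0,1,\dots$ set $s_i=-B_i^{-1}g_i$ and $x_{i+1}=x_i+s_i$, and update $B_i$ by Definition 1.*

**Algorithm 3 (SR1 trust-region method)** *Let $x_0$, a symmetric $B_0$, $\Delta_0>0$, $\beta\in(0,\frac12]$ and $\pi_*\in[0,0.1)$ be given. For $i=0,1,\dots$:*

1. *Choose $s_i$ with $\|s_i\|\le\Delta_i$ such that*
$$\mathrm{pred}_i=-g_i^Ts_i-\tfrac12s_i^TB_is_i\ge\beta\|g_i\|\min\{\Delta_i,\|g_i\|/\|B_i\|\},$$
$$s_i^T(g_i+B_is_i)\le0,\qquad\text{and}\qquad B_is_i=-g_i\ \text{ if }\ \|s_i\|\le0.8\Delta_i .$$
2. *Let $\pi_i=(f(x_i)-f(x_i+s_i))/\mathrm{pred}_i$. Set $x_{i+1}=x_i+s_i$ if $\pi_i>\pi_*$, and $x_{i+1}=x_i$ otherwise.*
3. *Halve the radius if $\pi_i<0.1$. Double it if $\pi_i>0.75$ and $\|s_i\|>0.8\Delta_i$. Otherwise keep it.*
4. *Update $B_i$ by Definition 1, whether or not the step was accepted.*

An exact solution of the trust-region subproblem satisfies step 1 with $\beta=\frac12$, which gives Algorithm 6.2 of [NW06]. Both algorithms stop if $g_i=0$. Asymptotic statements refer to runs that do not stop.

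Conn, Gould and Toint [CGT91] proved that the SR1 matrices tend to the Hessian if the iterates converge, (1) always holds, and the steps are uniformly linearly independent. Khalfan, Byrd and Schnabel [KBS93] replaced independence by boundedness and positive definiteness of the matrices. They obtained $(n+1)$-step superlinear and $2n$-step quadratic convergence. For the trust-region method, Byrd, Khalfan and Schnabel [BKS96] proved $(n+1)$-step superlinear convergence, assuming bounded matrices and no skipping; see also [NW06, Theorem 6.7]. Local convergence under additional conditions is studied in [KS98].

More recent explicit rates concern modified methods. These rescale or regularize the matrices [YLCZ23, WFO24], or update along directions other than the step [RN21]. A doubly exponential rate of the latter kind for BFGS is given in [KMT26].

The usual local theory [BDM73] needs bounded deterioration of the matrix error. It has not been available for SR1, since one update may multiply the norm of the error by about $1/c$.

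Griewank, Schlenkrich and Walther [GSW06] showed that q-linear convergence and a uniform nonlinear heredity estimate imply
$$\liminf_{i\to\infty}\big|\ln\|x_i-x_*\|\big|^{1/i}\ge\rho_n,\qquad\text{where }\ \rho_n^n(\rho_n-1)=1,$$
with no independence assumption. The left side is the r-order, and $\rho_n=1+(1+o(1))\ln(n)/n$. Their result covers adjoint Broyden updates. It does not cover SR1, for which the heredity constant in [CGT91] grows exponentially with the age of a step, and they point out that an r-order for SR1 is lacking. We determine it here.

Our local results use the following hypothesis.

**(A)** $f$ is twice continuously differentiable near $x_*$, $\nabla f(x_*)=0$, $H=\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-H\|\le L\|x-x_*\|$ near $x_*$ for some $L>0$.

We denote the smallest eigenvalue of $H$ by $\mu$ and its condition number by $\kappa$, and we set
$$\varepsilon_i=\|x_i-x_*\|,\qquad \delta_i=\frac{\|r_i\|}{\|s_i\|},\qquad \eta_i=\frac{\|y_i-Hs_i\|}{\|s_i\|}.$$
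Under (A), if both ends of the step are near $x_*$, then
$$\eta_i\le L\max\{\varepsilon_i,\|x_i+s_i-x_*\|\}. \tag{2}$$

For a quadratic $f$, the update is a Wedderburn rank reduction of $B_i-H$; see [CFG95]. We show that this reduction is stable. Singular values well below $\delta_i$ move up one place in the ordering, and grow by at most a fixed factor apart from a term of size $\eta_i$. Weights that increase toward the small singular values pay for this growth.

## 2 Main Results

Let $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ be the singular values of a symmetric matrix $E$, and put $\sigma_{n+1}(E)=0$. We define
$$K=\frac{8}{c^2},\qquad V(E)=\sum_{j=1}^nK^{j-1}\sigma_j(E),$$
so that $\|E\|\le V(E)\le K^n\|E\|$. The following auxiliary result describes a single update.

**Lemma 4** *Let $E$ be symmetric, $\|u\|=1$ and $\|\nu\|\le\eta$. Put $r=\nu-Eu$ and $\delta=\|r\|$, and suppose that $|r^Tu|\ge c\delta>0$. Let $\sigma_j$ and $\sigma_j^+$ be the singular values of $E$ and of $E^+=E+rr^T/(r^Tu)$. Then for $1\le j\le n$:*

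*(i) $\sigma_j^+\le\sigma_j+\delta/c$.*

*(ii) If $\sigma_{j+1}+\eta\le c\delta/2$, then $\sigma_j^+\le K(\sigma_{j+1}+\eta)$.*

**Proof:** Statement (i) follows from $\|E^+-E\|\le\delta/c$.

For (ii), put $\xi=\sigma_{j+1}+\eta$. Choose a symmetric $\tilde E$ of rank at most $j$ with $\|E-\tilde E\|=\sigma_{j+1}$, and let $\tilde r=-\tilde Eu$. Then $\|r-\tilde r\|\le\xi\le c\delta/2$, so $|\tilde r^Tu|\ge c\delta/2$. In particular, $u\notin\ker\tilde E$. The matrix
$$\tilde E^+=\tilde E+\frac{\tilde r\tilde r^T}{\tilde r^Tu}$$
annihilates both $\ker\tilde E$ and $u$, so its rank is at most $j-1$. Moreover,
$$\left\|\frac{rr^T}{r^Tu}-\frac{\tilde r\tilde r^T}{\tilde r^Tu}\right\|
\le\frac{\xi(2\delta+\xi)}{c\delta/2}+\frac{\delta^2\xi}{c^2\delta^2/2}\le\frac{7\xi}{c^2}.$$
Hence $\sigma_j^+\le\|E^+-\tilde E^+\|\le\sigma_{j+1}+7\xi/c^2\le K\xi$. $\square$

The first theorem needs no objective function and no relation between the steps.

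**Theorem 5 (Bounded deterioration)** *Apply Definition 1 to arbitrary pairs $(s_i,y_i)$ with $s_i\ne0$. Let $H$ be any symmetric matrix, and define $\eta_i$ with this $H$. Then for $i\in U$,*
$$V(B_{i+1}-H)+\frac c3\,\delta_i\le V(B_i-H)+2K^n\eta_i . \tag{3}$$
*Consequently, for all $i$,*
$$\|B_i-H\|+\frac c3\sum_{j<i,\ j\in U}\delta_j\le K^n\Big(\|B_0-H\|+2\sum_{j<i,\ j\in U}\eta_j\Big). \tag{4}$$
*If $\sum_{i\in U}\eta_i<\infty$, then $\sum_{i\in U}\delta_i<\infty$ and the matrices $B_i$ converge.*

**Proof:** Inequality (3) is trivial if $r_i=0$. Otherwise apply Lemma 4 with
$$E=B_i-H,\qquad u=s_i/\|s_i\|,\qquad \nu=(y_i-Hs_i)/\|s_i\|,$$
so that $\delta=\delta_i$ and $\eta=\eta_i$. Note that $K-1\ge7/c^2$.

If $\eta>c\delta/2$, statement (i) gives
$$V(E^+)-V(E)+\frac c3\delta\le\frac{K^n}{K-1}\,\frac\delta c+\frac c3\delta\le\frac27K^n\eta+\frac23\eta\le2K^n\eta .$$

If $\eta\le c\delta/2$, let $J\in\{1,\dots,n\}$ be the least index with $\sigma_{J+1}+\eta\le c\delta/2$. Then $\sigma_J+\eta>c\delta/2$. For $J>1$ this holds by minimality, and for $J=1$ it follows from $\delta\le\sigma_1+\eta$. Using (i) for $j<J$ and (ii) for $j\ge J$, we obtain
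$$\begin{aligned}
V(E^+)&\le\sum_{j<J}K^{j-1}\Big(\sigma_j+\frac\delta c\Big)+\sum_{j=J}^nK^j(\sigma_{j+1}+\eta)\\
&\le V(E)-K^{J-1}\sigma_J+K^{J-1}\frac{c\delta}7+\eta\sum_{j=J}^nK^j\\
&\le V(E)-K^{J-1}\Big(\frac12-\frac17\Big)c\delta+\eta\sum_{j=J-1}^nK^j .
\end{aligned}$$
This proves (3). Skipped updates leave $B_i$ unchanged, so summation gives (4). The last assertion follows from $\|B_{i+1}-B_i\|\le\delta_i/c$. $\square$

The order of convergence comes from a multiplicative version of the same argument. Inequality (7) below corresponds to inequality (10) of [GSW06], which is derived there from heredity and a weighted Gram determinant of the steps.

**Lemma 6** *Assume (A), and let the $B_i$ be updated by Definition 1. Suppose that $\varepsilon_i\to0$ and that, for all large $i$,*
$$B_is_i=-g_i,\qquad x_{i+1}=x_i+s_i,\qquad 0<\varepsilon_{i+1}\le\varepsilon_i .$$
*Then for large $i$,*
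$$\varepsilon_{i+1}\le(4/\mu)\,\delta_i\,\varepsilon_i . \tag{5}$$
*If $U$ is infinite and $m_i=|U\cap[0,i)|$, there is an $\alpha>0$ with $\varepsilon_i\le\exp(-\alpha\rho_n^{m_i})$ for large $i$.*

**Proof:** A full step gives $r_i=g_{i+1}$. For large $i$ we have $\|g_{i+1}\|\ge\mu\varepsilon_{i+1}/2$ and $\|s_i\|\le2\varepsilon_i$, which proves (5). The rest of the proof has two parts. The first bounds a product of the $\delta_i$, and the second solves the resulting recursion.

**Part 1** Discard finitely many iterations, so that the hypotheses, (2) and (5) hold throughout. Enumerate $U$ as $i_0<i_1<\cdots$, and put
$$\hat\varepsilon_k=\varepsilon_{i_k},\qquad\hat\delta_k=\delta_{i_k},\qquad\hat E_k=B_{i_k}-H,\qquad b_k=L\hat\varepsilon_k .$$
Set $b_{-n}=\dots=b_{-1}=\max\{b_0,\|\hat E_0\|\}$. The sequence $b_k$ is nonincreasing, and $\eta_{i_k}\le b_k$. Define
$$D_k=\prod_{j=1}^n\max\{\sigma_j(\hat E_k),\,b_{k-n+j-1}\}.$$
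We claim that
$$\hat\delta_kD_{k+1}\le C\,b_kD_k,\qquad C=(4/c)(2K)^n. \tag{6}$$

Let $a_1\ge\dots\ge a_n$ be the factors of $D_k$, put $a_{n+1}=b_k$, and let $a_j^+$ be the factors of $D_{k+1}$. Let $J$ be the least $j\in\{1,\dots,n\}$ with $a_{j+1}\le c\hat\delta_k/4$, and let $J=n+1$ if there is none. Then $\hat\delta_k\le4a_J/c$. For $J>1$ this holds by the choice of $J$, and for $J=1$ it follows from $\hat\delta_k\le2a_1$.

Lemma 4 with $\eta=b_k$ now yields
$$a_j^+\le(1+4/c^2)\,a_j\le 2Ka_j\quad(j<J),\qquad a_j^+\le2Ka_{j+1}\quad(J\le j\le n).$$
Multiplying these bounds and the bound on $\hat\delta_k$ proves (6).

Since $D_0=b_{-n}\cdots b_{-1}$ and $D_k\ge b_{k-n}\cdots b_{k-1}$, it follows that
$$\prod_{j<k}\hat\delta_j\le C^k\prod_{j=-n}^{k-n-1}b_j .$$

**Part 2** By (5) and monotonicity, $\hat\varepsilon_{k+1}\le(4/\mu)\hat\delta_k\hat\varepsilon_k$. Put $A=\max\{1,4CL/\mu\}$. Then there is a constant $A'$ with
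$$A\hat\varepsilon_k\le A'\prod_{j=0}^{k-n-1}(A\hat\varepsilon_j)\qquad(k\ge n). \tag{7}$$
Let $\ell_k=-\ln(A\hat\varepsilon_k)$ and $S_k=\sum_{j<k}\ell_j-\ln A'$. Both tend to infinity. Inequality (7) says that $\ell_k\ge S_{k-n}$, and therefore
$$S_{k+1}\ge S_k+S_{k-n}.$$
Since $\rho_n^{n+1}=\rho_n^n+1$, induction from $n+1$ consecutive positive values gives $S_k\ge\alpha'\rho_n^k$ for large $k$, with $\alpha'>0$. Thus $\hat\varepsilon_k\le\exp(-\alpha'\rho_n^{k-n})$ for large $k$. Monotonicity of $\varepsilon_i$ gives the assertion with a smaller constant. $\square$

We can now state the local convergence theorem.

**Theorem 7** *Assume (A), and let $q\in(0,1)$. If $x_0$ and $B_0$ are sufficiently close to $x_*$ and $H$, then Algorithm 2 is well defined and has the following properties.*

*(i) $\varepsilon_{i+1}\le q\varepsilon_i$ for all $i$, and $B_i$ converges to a positive definite matrix $B$.*

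*(ii) If only finitely many updates are skipped, the convergence is q-superlinear with r-order at least $\rho_n$.*

*(iii) Let $c<\kappa^{-1/2}$, with no assumption on skipping. Then the convergence is q-superlinear unless*
$$B_i=B\ \text{ for all large } i,\ \text{ and } I-B^{-1}H \text{ has a pair of eigenvalues } \pm\lambda\ne0 . \tag{8}$$

**Proof:** The first part is the induction of [BDM73], with (4) as the deterioration bound. The second is the classical Poincaré–Perron argument for perturbed linear recursions. The third examines the test (1).

**Part 1** Put $\omega=K^n(\|B_0-H\|+2L\varepsilon_0/(1-q))$. Take the starting data so close that (A) applies in the ball of radius $\varepsilon_0$ and $2\omega+L\varepsilon_0\le q\mu$.

If $\varepsilon_{j+1}\le q\varepsilon_j$ for $j<i$, then (2) and (4) give $\|B_i-H\|\le\omega\le\mu/2$. Hence
$$\varepsilon_{i+1}\le\|B_i^{-1}\|\big(\omega+\tfrac12L\varepsilon_i\big)\varepsilon_i\le q\varepsilon_i .$$
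By induction this holds for all $i$, so $\sum\eta_i<\infty$. Theorem 5 now gives (i), together with $\sum_{i\in U}\delta_i<\infty$. Statement (ii) follows from Lemma 6.

**Part 2** With $e_i=x_i-x_*$ and $M=I-B^{-1}H$, we have
$$e_{i+1}=Me_i+o(\varepsilon_i).$$
The matrix $M$ is self-adjoint in the inner product defined by $H$. We use the corresponding norm in this part.

Let $\theta$ lie strictly between two consecutive moduli $\theta_-<\theta_+$ of eigenvalues of $M$. Split $e_i=e_i^-+e_i^+$ according to moduli below and above $\theta$. Then
$$\|e_{i+1}^-\|\le\theta_-\|e_i^-\|+o(\varepsilon_i),\qquad\|e_{i+1}^+\|\ge\theta_+\|e_i^+\|-o(\varepsilon_i).$$
Let $z_i=\|e_i^-\|/\|e_i^+\|\in[0,\infty]$. For each fixed $Z>0$ and large $i$, the bound $z_i\le Z$ implies
$$z_{i+1}\le(\theta_-/\theta)z_i+o(1)\le Z.$$
Thus either $z_i\to0$ or $z_i\to\infty$.

Applying this to every gap, we find a modulus $\lambda\ge0$ such that all components of $e_i$ belonging to eigenvalues other than $\pm\lambda$ are $o(\varepsilon_i)$.

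**Part 3** If $\lambda=0$, the convergence is q-superlinear. If $\lambda>0$, then $\varepsilon_{i+1}/\varepsilon_i$ is eventually bounded away from zero. By (5), so is $\delta_i$. Hence $U$ is finite.

Suppose that only one of $\pm\lambda$, say $\lambda'$, is an eigenvalue. We have $\lambda'\neq1$ because $B^{-1}H$ is nonsingular. Furthermore,
$$s_i=(\lambda'-1)e_i+o(\varepsilon_i),\qquad r_i=g_{i+1}=\lambda'He_i+o(\varepsilon_i).$$
Every vector $e$ satisfies $e^THe\ge\kappa^{-1/2}\|e\|\,\|He\|$. Since $c<\kappa^{-1/2}$, the test (1) holds for all large $i$. This contradicts the finiteness of $U$ and proves (8). $\square$

The exception (8) does occur. For small $\lambda,t>0$, take $n=2$ and
$$f(x)=\tfrac12\|x\|^2,\qquad B_0^{-1}=\operatorname{diag}(1-\lambda,1+\lambda),\qquad x_0=t\big(\sqrt{1+\lambda},\sqrt{1-\lambda}\big)^T .$$
Then $r_i^Ts_i=0$ for all $i$, and $\varepsilon_i=\lambda^i\varepsilon_0$. However, (8) imposes an algebraic equation on a matrix that is reached after finitely many steps. This makes it exceptional in the following sense.

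**Proposition 8** *Let $f$ have a locally Lipschitz Hessian, and fix $x_0$, $B_0$ and $\vartheta>0$. Let*
$$p(x)=\vartheta\sum_{\alpha\in\mathbb N_0^n}\xi_\alpha\,\frac{x^\alpha}{\alpha!}$$
*with independent standard normal $\xi_\alpha$, and apply Algorithm 2 to $f+p$. With probability zero, the run is infinite and converges to a stationary point at which (8) holds, where $H$ is the Hessian of $f+p$ at that point.*

**Proof:** The function $p$ is almost surely entire. Fix $k$, and condition on the gradients observed at $x_0,\dots,x_k$. They determine these points and $B_k$. We may assume that $B_k$ is nonsingular and that none of these gradients vanishes.

The observations are successively chosen linear functionals of the Gaussian coefficients. The conditional law of the coefficients is therefore Gaussian, and its covariance is the orthogonal projection onto the common kernel of these functionals.

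Put $w(x)=\prod_{j\le k}\|x-x_j\|^2$. The kernel contains the coefficients of $wQ$ for every polynomial $Q$ of degree at most two. Conditionally, we can thus write $p=p_0+wQ$, where $Q$ has a density and is independent of $p_0$. Fix $p_0$ as well.

The symmetric matrices $A$ for which $M=I-B_k^{-1}A$ has eigenvalues $\pm\lambda$ form a null set $\mathcal R$. Indeed, they satisfy $\det(M\otimes I+I\otimes M)=0$, and this polynomial does not vanish at $A=0$.

Let $z$ satisfy $w(z)\ne0$, let $t\in\mathbb R$, and let $A$ be symmetric. Exactly one $Q$ gives $f+p_0+wQ$ the value $t$, the gradient $0$ and the Hessian $A$ at $z$. The map $(z,t,A)\mapsto Q$ is locally Lipschitz between spaces of equal dimension. It therefore sends the set with $A\in\mathcal R$ to a null set.

So almost surely no stationary point has its Hessian in $\mathcal R$. A union over $k$ completes the proof. $\square$

For the trust-region method, no closeness of the starting data is required.

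**Theorem 9** *Let $f$ be bounded below and have a Lipschitz continuous gradient. Apply Algorithm 3 with arbitrary starting data.*

*(i) Whatever updates are skipped, $\|B_i\|=O(i)$ and $\liminf\|g_i\|=0$.*

*(ii) Suppose that $x_i\to x_*$, that (A) holds, and that only finitely many updates are skipped. Then $B_i$ converges, and all but finitely many steps are accepted and satisfy $B_is_i=-g_i$. The convergence is q-superlinear with r-order at least $\rho_n$.*

For strongly convex $f$, the convergence $x_i\to x_*$ follows from (i) and the monotonicity of $f(x_i)$.

**Proof:** Part 1 proves (i). That linear growth of the matrices suffices for this is due to Powell [Pow84]; we give the argument for the present radius rule. Parts 2 to 4 prove (ii) by applying (4) twice, first with $\eta_i\to0$ and then with $\sum\eta_i<\infty$.

**Part 1** Let $L_0$ be the Lipschitz constant of the gradient. Inequality (4) with $H=0$ gives $L_0+\|B_i\|\le A(i+1)$ for some $A$.

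Suppose that $\|g_i\|\ge\gamma>0$ for all $i$. The actual and predicted reductions differ by at most $\frac12A(i+1)\Delta_i^2$. Hence $\Delta_i\le\beta\gamma/(A(i+1))$ implies $\pi_i\ge\frac12$. It follows that
$$\Delta_i\ge\frac a{i+1},\qquad a=\min\{\Delta_0,\beta\gamma/(2A)\}.$$
Every iteration that does not halve the radius thus reduces $f$ by at least $0.1\,\beta\gamma a/(i+1)$.

If $N_i$ of the first $i$ iterations are of this kind, then $\Delta_i\le2^{2N_i-i}\Delta_0$. So $N_i\ge i/3$ for large $i$. The reductions then have an infinite sum, which is a contradiction.

**Part 2** Assume the hypotheses of (ii). The accepted steps tend to zero because $x_i$ converges. If the radius is halved only finitely often, all late steps are accepted. Otherwise $\Delta_i\to0$, because a doubling requires an accepted step and gives $\Delta_{i+1}\le2.5\|s_i\|$.

In both cases $s_i\to0$, so $\eta_i\to0$ by (2). Since only finitely many updates are skipped, (4) yields
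$$\sum_{j<i}\delta_j=o(i). \tag{9}$$

**Part 3** For large $i$, the numbers $\varphi_i=(f(x_i)-f(x_*))^{1/2}$ are nonincreasing and comparable to both $\varepsilon_i$ and $\|g_i\|$. Accepted steps therefore satisfy $\|s_i\|\le C_1\varphi_i$ for a constant $C_1$.

Call iteration $i$ good if $\delta_i\le\theta$, where $\theta>0$ is a small constant. In a good iteration, $\|(B_i-H)s_i\|\le(\theta+o(1))\|s_i\|$. Using $s_i^T(g_i+B_is_i)\le0$, we get
$$\mathrm{pred}_i\ge\tfrac12s_i^TB_is_i\ge\tfrac12(\mu-\theta-o(1))\|s_i\|^2 .$$
The actual reduction differs from $\mathrm{pred}_i$ by at most $\frac12(\theta+o(1))\|s_i\|^2$. For small $\theta$, every late good iteration thus has $\pi_i>0.75$. There are two cases.

- If $\|s_i\|\le0.8\Delta_i$, then $g_{i+1}=r_i$ and $\|g_{i+1}\|\le\theta C_1\varphi_i$. For small $\theta$ this gives $\varphi_{i+1}\le\varphi_i/2$. The radius is unchanged.
- If $\|s_i\|>0.8\Delta_i$, the radius is doubled, and $\Delta_{i+1}\le2.5C_1\varphi_i$.

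In either case the quantity
$$\psi_i=\varphi_i\max\{1,\,3C_1\varphi_i/\Delta_i\}$$
satisfies $\psi_{i+1}\le\psi_i/2$. Every other late iteration has $\psi_{i+1}\le2\psi_i$. By (9), only $o(i)$ of the first $i$ iterations are not good. Therefore $\varphi_i\le\psi_i\le2^{-i+o(i)}$.

**Part 4** By Part 3, the errors and the lengths of the accepted steps are summable. An increase of the radius is at most $1.25$ times the length of an accepted step, so the increases are summable. Hence the decreases are summable too. A rejected step decreases the radius by at least $\|s_i\|/2$. It follows that $\sum\|s_i\|<\infty$, and so $\sum\eta_i<\infty$.

By Theorem 5, $B_i$ converges and $\delta_i\to0$. All late iterations are therefore good, and the radius eventually stops decreasing. Since $s_i\to0$, the first case of Part 3 holds for all large $i$. Thus $\|g_{i+1}\|\le\delta_iC_1\varphi_i$, which gives q-superlinear convergence. Lemma 6 gives the r-order. $\square$

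It remains to show that $\rho_n$ cannot be improved. The next theorem also shows that open sets of starting data produce infinite runs without skipping.

**Theorem 10** *Assume (A). Let $f$ be $C^3$ near $x_*$ with $f'''(x_*)\neq0$, and let $c\le1/(2\sqrt\kappa)$. Every neighborhood of $(x_*,H)$ contains a nonempty open set of data $(x_0,B_0)$ for which Algorithm 2 never skips, $B_i\to H$, and*
$$C^{-1}\varepsilon_i\,\varepsilon_{i-n}\le\varepsilon_{i+1}\le C\,\varepsilon_i\,\varepsilon_{i-n}\qquad(i\ge n) \tag{10}$$
*with a constant $C$. These runs are infinite and have r-order exactly $\rho_n$.*

**Proof:** The proof has four parts. We construct a periodic sequence of directions, set up an induction, analyze one iteration, and show that the steps stay close to the periodic directions.

**Part 1** Apart from the test (1), the iteration is invariant under the substitution $x\mapsto H^{1/2}(x-x_*)$. This substitution preserves $r_i^Ts_i$ and changes $\|r_i\|\,\|s_i\|$ by a factor of at most $\sqrt\kappa$. We may therefore assume that $x_*=0$ and $H=I$, provided we verify (1) with $c=\frac12$.

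Let $Z$ be the cyclic shift on $\mathbb R^{n+2}$ with one sign reversed, so that $Z^{n+2}=-I$. Put
$$a=\frac1{2\cos(\pi/(n+2))}>\frac12 .$$
The matrix $I-a(Z+Z^T)$ has the eigenvalues $1-2a\cos\frac{(2j+1)\pi}{n+2}$ for $0\le j\le n+1$. It is positive semidefinite of rank $n$, so it is the Gram matrix of $n+2$ unit vectors in $\mathbb R^n$. Extending them periodically gives vectors $v_j$, $j\in\mathbb Z$, with
$$|v_j^Tv_{j+1}|=a,\qquad v_j^Tv_k=0\quad\text{for }2\le|j-k|\le n .$$
Any $n$ consecutive vectors are independent, because their Gram matrix has least eigenvalue $1-2a\cos\frac\pi{n+1}>0$. Such cycles are familiar from orthoschemes and frieze patterns [Cox71].

The cubic form $P(u)=f'''(0)[u,u,u]$ vanishes only on a null subset of the sphere. After an orthogonal transformation of the $v_j$, we may assume that $P(v_j)\neq0$ for all $j$.

Given $w_{i-n},\dots,w_{i-1}$, let $W$ be the matrix with these columns, and let $d$ be the first column of $W^{-T}$. If $w_j=\pm v_j$, then $d=\pm v_{i+1}/a$. Fix $a'\in(\frac12,a)$. By continuity there is a $\gamma\in(0,\frac12)$ with the following property. Whenever each $w_j$ is within $2\gamma$ of $\pm v_j$ and $u$ is within $\gamma$ of $\pm v_i$,
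$$\|W^{-1}\|\ \text{ and }\ 1/|P(u)|\ \text{ are uniformly bounded,}\qquad|d^Tu|\ge a'\|d\| . \tag{11}$$

**Part 2** Let $t>0$ be small. For $i\geq0$ write $E_i=B_i-I$, $h_i=\|s_i\|$ and $u_i=s_i/h_i$. Introduce a fictitious history by setting $h_{-n-1}=1$ and
$$h_j=\tau_j=t^{j+n+1},\qquad u_j=w_j=v_j\qquad(-n\le j<0).$$
We take all starting data of the form
$$x_0=t^{n+1}(v_0+z),\qquad E_0=\Big(R+\sum_{j=-n}^{-1}\frac{v_jv_j^T}{\tau_j}\Big)^{-1},$$
where $\|z\|<t$, $R=R^T$ and $\|R\|<1$. The sum has an inverse of norm $O(t)$. Hence these data are well defined and form an open set. They satisfy $E_0=O(t)$ and $s_0=-t^{n+1}(v_0+O(t))$.

Put $q_j=h_j/h_{j-1}$. We prove the following statements by induction on $i\ge0$.

(a) For $0\le j\le i$, the vector $u_j$ is within $\gamma$ of $\pm v_j$, and $\|x_j\|\le2h_j$.

(b) For $1\le j\le i$, we have $C_0^{-1}\le q_j/h_{j-n-1}\le C_0$.

(c) There are $w_j$ and $\tau_j$, $j<i$, with $\|w_j-u_j\|\le C_0q_j$ and $b\le|\tau_j|/h_j\le1/b$, such that
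$$E_i^{-1}=R+\sum_{j=-n}^{i-1}\frac{w_jw_j^T}{\tau_j}.$$

The constant $b\in(0,1)$ is chosen so that $4b\le|P(u)|\le1/b$ for the vectors $u$ in (11). The constant $C_0$ is fixed in Part 3, and $t$ is chosen last. All $O$- and $o$-terms are uniform in $i$, and $o$ refers to $t\to0$.

The statements hold for $i=0$. Assume them for $i$. For small $t$, (b) gives $q_j\le\frac12$ and $h_j\le2^{-j-n}t$ for $-n\le j\le i$. Hence $\sum_{j\le i}q_j=O(t)$. Set $\omega_j=q_{j-n}+\dots+q_j$ for $j\ge0$, and $\omega_j=t$ for $-n\le j<0$. Then
$$\sum_{j=-n}^i\omega_j=O(t). \tag{12}$$

**Part 3** By (c), $E_i^{-1}=WT^{-1}W^T+R_i$, where $T=\operatorname{diag}(\tau_{i-n},\dots,\tau_{i-1})$ and $\|R_i\|=O(1/h_{i-n-1})$. The matrix $E'=W^{-T}TW^{-1}$ equals $\tau_{i-n}(dd^T+O(\omega_i))$, and $E'R_i=O(q_{i-n})$. Thus
$$E_i=(I+E'R_i)^{-1}E'=\tau_{i-n}\big(dd^T+O(\omega_i)\big). \tag{13}$$
In particular, $x_{i+1}=(x_i-g_i)-E_is_i=O(th_i)$. Taylor expansion now gives
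$$\nu_i:=\frac{y_i-s_i}{h_i}=\int_0^1\big(\nabla^2f(x_i+\xi s_i)-I\big)u_i\,d\xi=-\frac{h_i}2f'''(0)[u_i,u_i]+o(h_i).$$

Define $w_i=u_i-E_i^{-1}\nu_i$ and $\tau_i=w_i^T\nu_i$. Since $\|E_i^{-1}\|\le9/(bh_{i-1})$, we have
$$\|w_i-u_i\|=O(q_i),\qquad\tau_i=-\tfrac12h_i\big(P(u_i)+o(1)\big). \tag{14}$$
From (13) and $\nu_i=O(\omega_ih_{i-n})$ we obtain
$$\frac{r_i}{h_i}=\nu_i-E_iu_i=-\tau_{i-n}\big((d^Tu_i)\,d+O(\omega_i)\big).$$
By (11), $r_i\neq0$ and the test (1) holds with $c=\frac12$.

Since $r_i/h_i=-E_iw_i$ and $w_i^TE_iu_i=\tau_i+w_i^TE_iw_i$, the update reads
$$E_{i+1}=E_i-\frac{E_iw_iw_i^TE_i}{\tau_i+w_i^TE_iw_i}.$$
The Sherman–Morrison formula gives $E_{i+1}^{-1}=E_i^{-1}+w_iw_i^T/\tau_i$.

Next, $\|E_{i+1}\|\le\|E_i\|+2\delta_i=O(h_{i-n})=O(\omega_i)$, and $s_{i+1}=-(I+E_{i+1})^{-1}r_i$. Hence $h_{i+1}/(h_ih_{i-n})$ lies between two positive constants, and
$$u_{i+1}=\pm d/\|d\|+O(\omega_i). \tag{15}$$
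For small $t$, these two constants and the constant in the first estimate of (14) depend only on $f$, $b$ and the bounds in (11). We choose $C_0$ to cover them. This proves (b) and (c) for $i+1$.

The bound $\|x_{i+1}\|\le2h_{i+1}$ follows from $g_{i+1}=x_{i+1}+O(\|x_{i+1}\|^2)$ and $\|g_{i+1}\|=(1+O(t))h_{i+1}$.

**Part 4** It remains to locate $u_{i+1}$. For $i=0$, (15) gives $u_1=\pm v_1+O(t)$.

For $i\ge1$, consider the $n-1$ uniformly independent vectors $u_{i-n+1},\dots,u_{i-1}$. By (15) and (c), their inner products with $u_{i+1}$ are $O(\omega_i)$. The same estimate at earlier iterations, together with the choice of the starting data, bounds their inner products with $u_{i-n-1}$ by $O(\omega_{i-n}+\dots+\omega_i)$. Their orthogonal complement is a line, so
$$u_{i+1}=\pm u_{i-n-1}+O(\omega_{i-n}+\dots+\omega_i).$$
We sum this along a residue class modulo $n+2$ and use (12). The result is $u_{i+1}=\pm v_{i+1}+O(t)$, which proves (a) and closes the induction.

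Now (13) gives $B_i\to I$. Since $\varepsilon_i$ is comparable to $h_i$, statement (b) gives (10). The numbers $\ell_i=\ln(C/\varepsilon_i)$ satisfy $\ell_{i+1}\le\ell_i+\ell_{i-n}$, so $\ell_i=O(\rho_n^i)$. The r-order is therefore at most $\rho_n$, and Lemma 6 gives equality. $\square$

## 3 Conclusions

The SR1 update with the standard skipping rule has bounded deterioration in the measure $V$, for arbitrary steps. Under (A) this gives local q-linear convergence with no hypothesis on the iterates. For objectives that are bounded below and have a Lipschitz gradient, it gives $\liminf\|g_i\|=0$ for the trust-region method.

When only finitely many updates are skipped, convergence of the trust-region method to a minimizer satisfying (A) is one-step q-superlinear, and boundedness of the matrices is a conclusion. The r-order is then at least $\rho_n$, the order that [GSW06] obtains with adjoint derivative information. Theorem 10 shows that this value is sharp for the full-step method.

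Two restrictions remain. The constant $K^n$ is exponential in the dimension, so the results give no practical radius of convergence. Also, when infinitely many updates are skipped, Lemma 6 measures the order only in the number of updates performed. The example after Theorem 7 shows that some restriction on skipping is necessary. We leave open whether the order per iteration is $\rho_n$ for almost every objective.
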